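# Convergence Rates of Splitting Methods for the Overlapping Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlapping group lasso is commonly computed by a splitting method, such as ADMM or the primal–dual method of Chambolle and Pock. Known guarantees of linear convergence require disjoint groups, a nondegenerate solution, or an assumed error bound. We determine the rate of these methods on every instance with a unique solution. The rate is set by an integer $d$, the *depth*, which describes how the gradient of the loss can be decomposed over the groups. Convergence is linear from every starting point if and only if $d=0$. Otherwise the primal–dual error after $k$ steps is $O(k^{-1/(2^{d+1}-2)})$, and it has exactly this order on an open set of starting points. Every collection of groups with an overlap has positive depth for some data. With $M$ groups the depth can reach $M-1$, and for isotropic total variation on an $N\times N$ image it can reach $N-1$. We also show that slow convergence is not confined to exceptional data. For windows of three consecutive predictors, and every response in a box of constant width, the methods need exponentially many steps to reach an exponentially small error.

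## 1 Introduction

Suppose that we observe a response $y\in\mathbb R^n$ and an $n\times p$ design $X$, and wish to fit a linear model whose coefficients $\beta$ are sparse in a structured way. The group lasso of Yuan and Lin (2006) penalizes the Euclidean norms of disjoint blocks of $\beta$. If the blocks may overlap, the same penalty encodes hierarchies, contiguous patterns and other structures (Zhao, Rocha and Yu, 2009; Jenatton, Audibert and Bach, 2011). Isotropic total variation (Rudin, Osher and Fatemi, 1992) is a sum of norms of the same kind.

With overlap, the proximal map of the penalty has no closed form in general. The usual remedy is to give each group its own copy of its variables and apply a splitting method. The best known are the alternating direction method of multipliers (ADMM; see Boyd et al., 2011, and Qin and Goldfarb, 2012) and the method of Chambolle and Pock (2011).

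For disjoint groups, linear convergence is well understood. Tseng (2010) proved an error bound that gives it for the proximal gradient method on all data, and Zhou and So (2017) placed this bound in a general framework. For splitting methods, linear convergence is known under each of the following conditions:

- rank conditions that overlap violates (Deng and Yin, 2016);
- piecewise linear-quadratic structure, which Euclidean norms lack (Yang and Han, 2016);
- a dual or primal–dual error bound (Hong and Luo, 2017; Han, Sun and Zhang, 2018);
- nondegeneracy of the solution (Liang, Fadili and Peyré, 2018).

Nondegeneracy is also the condition under which Yu, Li and Pong (2022) obtain the Kurdyka–Łojasiewicz exponent $1/2$ for the overlapping group lasso. Without such conditions there are sublinear upper bounds (Davis and Yin, 2016; Borwein, Li and Tam, 2017). Exact sublinear rates are known for some related feasibility problems, for example for alternating projections (Ochiai, Sekiguchi and Waki, 2024). To our knowledge, it has remained open when splitting methods converge linearly on the overlapping group lasso, and what their rate is when they do not.

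We answer both questions. Our contributions are as follows.

1. We attach to each instance an integer depth $d$, and show that the dual problem grows with exponent $2^{d+1}$. This exponent is exact on every instance of positive depth.
2. When the solution is unique, we show that splitting methods converge linearly from all starting points exactly when $d=0$. For $d\ge1$ we give matching upper and lower bounds on the rate, for all admissible step sizes.
3. We give a family of nondegenerate instances, stable under perturbations of constant size, on which the methods need exponentially many steps from the zero initialization.

Thus the unconditional linear rate for disjoint groups does not survive any overlap.

The next two sections introduce the depth and the methods. We then present the error bounds, the asymptotic rates and the finite time bound, each followed by comments. All proofs are in the appendix.

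## 2 Notation

Let $\mathcal G$ be an index set of size $M$. For $g\in\mathcal G$ let $B_g$ be a matrix with $p$ columns, and let $B$ stack these matrices. We minimize

$$F(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{g\in\mathcal G}\|B_g\beta\|,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. In the *overlapping group lasso*, $\mathcal G$ consists of distinct nonempty sets covering $\{1,\dots,p\}$, and $B_g\beta=\lambda_g\beta_g$ with $\lambda_g>0$. In *isotropic total variation*, $g$ is a pixel and $B_g\beta$ lists the horizontal and vertical forward differences at $g$ that exist.

We assume throughout that $\ker X\cap\ker B=\{0\}$, which is automatic for the overlapping group lasso. The set $\mathcal S$ of minimizers is then nonempty and compact. Write $F^*$ for the minimum value. The fit $X\beta$ is constant on $\mathcal S$, and so is $s=X^T(y-X\beta)$.

For $u=(u_g)_{g\in\mathcal G}$, define

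$$\mathcal C=\{u:\|u_g\|\le1\text{ for all }g\},\qquad \mathcal U=\{u\in\mathcal C:B^Tu=s\}.$$

For the overlapping group lasso, $\mathcal U$ describes the decompositions of $s$ into vectors supported on the groups, with the piece on $g$ having norm at most $\lambda_g$. The optimality condition for (1) shows that $\mathcal U$ is nonempty and that $\langle s,\beta\rangle=\sum_g\|B_g\beta\|$ on $\mathcal S$. Hence

$$\langle u_g,B_g\beta\rangle=\|B_g\beta\|\qquad\text{for all }u\in\mathcal U,\ \beta\in\mathcal S,\ g\in\mathcal G.\tag{2}$$

The set $\mathcal U$ is the set of dual solutions. It is the zero set of the *dual gap*

$$\Gamma(u)=F^*-\inf_\beta\Big\{\tfrac12\|y-X\beta\|^2+\langle u,B\beta\rangle\Big\},\qquad u\in\mathcal C,$$

which we set to $+\infty$ outside $\mathcal C$.

Define the *tight* groups and the *active* groups by

$$T=\{g:\|u_g\|=1\text{ for all }u\in\mathcal U\},\qquad A_0=\{g:B_g\beta\ne0\text{ for some }\beta\in\mathcal S\}.$$

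By (2), $A_0\subseteq T$. By averaging, we may fix $\bar u\in\mathcal U$ with $\|\bar u_g\|<1$ for all $g\notin T$, and $\beta^*\in\mathcal S$ with $B_g\beta^*\neq0$ for all $g\in A_0$. Since balls are strictly convex, $u_g=\bar u_g$ for all $u\in\mathcal U$ and $g\in T$. Therefore $\mathcal U\subseteq\bar u+W$, where

$$W=\{\delta:B^T\delta=0,\ \delta_g=0\text{ for }g\in T\}.$$

For $j=1,2,\dots$ define

$$K_j=\{\delta:B^T\delta=0,\ \ \delta_g=0\text{ for }g\in A_{j-1},\ \ \langle\bar u_g,\delta_g\rangle\le0\text{ for }g\in T\},$$

$$A_j=\{g\in T:\langle\bar u_g,\delta_g\rangle=0\text{ for all }\delta\in K_j\}.$$

The polyhedral cone $K_j$ contains the changes to the decomposition that are feasible to first order when the groups in $A_{j-1}$ are frozen. A group that cannot move into its ball along any such change is frozen at the next stage. The sets $A_j$ increase, and $K_1\supseteq K_2\supseteq\dots\supseteq W$.

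**Definition.** The *depth* $d$ of an instance is the number of indices $j\ge1$ with $K_j\ne W$. We write $q=2^{d+1}$.

**Lemma 1.** *We have $d\le|T\setminus A_0|$. For the overlapping group lasso, $d\le M-1$.*

A small example shows what the depth measures. Let $X=I$ and $y=(1,0,1)$, and take the groups $\{1,2\}$ and $\{2,3\}$ with unit weights. Then $\beta^*=0$, and $\mathcal U$ contains only the pair $(1,0),(0,1)$. Moving mass between the two copies of the second coordinate is tangent to both balls, so $d=1$. The pair

$$\big(\sqrt{1-t^2},\,t\big),\qquad\big(-t,\,\sqrt{1-t^2}\big)$$

is at distance of order $t$ from $\mathcal U$, but its dual gap is only of order $t^4$.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the instance and the step sizes. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$.

## 3 Splitting Methods

Fix $\rho>0$ and a symmetric matrix $P\succeq\rho B^TB$. Starting from any $(\beta^0,u^0)$, we consider the iteration

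$$\begin{aligned}\beta^{k+1}&=\operatorname*{argmin}_\beta\ \tfrac12\|y-X\beta\|^2+\langle u^k,B\beta\rangle+\tfrac12(\beta-\beta^k)^TP(\beta-\beta^k),\\ u^{k+1}&=\Pi_{\mathcal C}\big(u^k+\rho B(2\beta^{k+1}-\beta^k)\big),\end{aligned}\tag{3}$$

where $\Pi_{\mathcal C}$ is the Euclidean projection. The copies held by the groups are

$$z^{k+1}=B(2\beta^{k+1}-\beta^k)+(u^k-u^{k+1})/\rho.$$

The choice $P=I/\tau$ is the method of Chambolle and Pock (2011). The choice $P=I/\tau-X^TX$ takes a gradient step on the loss, as in Condat (2013).

The choice $P=\rho B^TB$ is ADMM for the constraint $z=B\beta$, with penalty parameter $\rho$. Indeed, if $\mu^k$ is the ADMM multiplier, updated by $\mu^{k+1}=\mu^k+\rho(B\beta^{k+1}-z^k)$, then the substitution $u^k=\mu^k+\rho(B\beta^k-z^k)$ gives (3) with the same $\beta^k$ and $z^k$.

## 4 Error Bounds

We first record that overlap does not change the order of growth of the primal objective.

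**Proposition 1.** *On every bounded set, $F(\beta)-F^*\ge c\operatorname{dist}(\beta,\mathcal S)^2$ for some $c>0$.*

The proof is a short variant of the argument of Zhou and So (2017), and Fadili, Nghia and Tran (2023) give a related result for unique solutions. We include it for contrast with the dual problem.

**Theorem 1.** *For every instance, $\operatorname{dist}(u,\mathcal U)^q\lesssim\Gamma(u)$ for all $u\in\mathcal C$. If $d\ge1$, then for every sufficiently small $t>0$ there is $v\in\mathcal C$ with*

$$\|v-\bar u\|\asymp\operatorname{dist}(v,\mathcal U)\asymp t,\qquad\Gamma(v)\asymp t^q.$$

The next result shows which depths occur.

**Proposition 2.**

*(a) For the overlapping group lasso, disjoint groups give $d=0$ for all $X$ and $y$. If any two groups intersect, then for all weights and every $X$ of full column rank there is a response with $d\ge1$.*

*(b) Let $X=I$ and $y=(1,\dots,1,0)\in\mathbb R^{M+1}$, and take the groups $\{j,j+1\}$, $1\le j\le M$, with unit weights. Then $d=M-1$.*

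*(c) For isotropic total variation on an $N\times N$ image with $X=I$, there is a response with $d=N-1$.*

We comment on these results.

1. *The exponent is exact on each instance.* For convex functions, growth of order $q$ is equivalent to the Kurdyka–Łojasiewicz exponent $1-1/q$ (Bolte et al., 2017). So $F$ always has exponent $1/2$, while for $d\ge1$ the best exponent of $\Gamma$ at $\bar u$ is $1-2^{-(d+1)}$. No intermediate values occur.

2. *The first half of Theorem 1 follows a classical pattern.* The construction of the sets $A_j$ is a form of facial reduction (Borwein and Wolkowicz, 1981). Error bounds that lose one square root at each stage are due to Wang and Pang (1994) for convex quadratic systems and to Sturm (2000) for matrix inequalities. Chains of quadratic constraints like the one in Proposition 2(b) are the standard worst cases there. What we add is the converse on every instance. It holds uniformly over a cone of directions (Lemma 3), and this uniformity is what allows us to follow a trajectory.

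3. *Depth zero is weaker than nondegeneracy.* The usual condition $0\in\operatorname{ri}\partial F(\beta^*)$ says that $T=A_0$, which gives $d=0$ by Lemma 1. The converse fails, since disjoint groups have depth zero even when $T\ne A_0$.

## 5 Asymptotic Rates

We now turn to the iteration (3), under one assumption.

**Assumption 1.** The minimizer $\beta^*$ of (1) is unique.

This holds whenever $X$ has full column rank, and it also allows $p>n$. The dual solution need not be unique. We measure the primal–dual error and the primal error by

$$D_k=\|\beta^k-\beta^*\|+\operatorname{dist}(u^k,\mathcal U),\qquad E_k=\|\beta^k-\beta^*\|+\|z^k-B\beta^*\|.$$

**Theorem 2.** *Let Assumption 1 hold, and fix any $\rho>0$ and $P\succeq\rho B^TB$.*

*(a) If $d=0$, there is $\theta<1$ such that $D_k+E_k=O(\theta^k)$ from every starting point.*

*(b) If $d\ge1$, put $\alpha=1/(2^{d+1}-2)$. From every starting point,*

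$$D_k=O(k^{-\alpha}),\qquad\sum_{j\ge k}E_j^2=O(k^{-2\alpha}).$$

*(c) If $d\ge1$, there are $c>0$ and a nonempty open set of starting points from which, for all large $k$,*

$$D_k\ge ck^{-\alpha},\qquad E_k+E_{k+1}\ge ck^{-1/2-\alpha},$$

$$\|\beta^k-\beta^*\|+\|\beta^{k+1}-\beta^*\|\ge ck^{-1-2\alpha}.$$

*If $B\beta^*=0$, the last bound improves to $ck^{-1/2-\alpha}$.*

We discuss some consequences.

1. *The bounds match.* On the open set in (c), both estimates in (b) are attained up to constants. The exponent does not depend on $\rho$ or $P$, so tuning cannot restore linear convergence.

2. *The coefficients themselves converge slowly.* One might hope that only the dual variables lag behind. Since $\alpha\le1/2$, part (c) shows that the coefficient error, taken over two consecutive steps, is at least of order $k^{-2}$.

3. *Only disjoint groups are safe for all data.* By Proposition 2(a), a collection of groups gives linear convergence from every start, on every instance with a unique solution, if and only if its groups are disjoint.

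4. *A few groups nearly attain the worst possible rate.* In the chain of Proposition 2(b), each predictor lies in at most two groups, and $\alpha=1/(2^M-2)$. With ten groups, $D_k$ decays like $k^{-1/1022}$. For total variation, Proposition 2(c) gives $\alpha=1/(2^N-2)$. So on either problem, the general primal rate $k^{-1/2}$ cannot be improved by a fixed power of $k$, even if the constants may depend on the instance.

## 6 Finite Time Bounds

When $X$ has full column rank, almost every response is nondegenerate (Drusvyatskiy and Lewis, 2011), and so has depth zero. It is natural to expect that noisy data can then be solved to accuracy $\varepsilon$ in a number of steps polynomial in $p$ and $\log(1/\varepsilon)$. This is false.

**Theorem 3.** *Let $X=I$, and take the groups $g_j=\{j,j+1,j+2\}\cap\{1,\dots,p\}$, $1\le j\le p$, with unit weights. Fix $\rho,\Lambda>0$, and let $p$ be large enough in terms of $\rho$ and $\Lambda$. For every $P$ with $\rho B^TB\preceq P\preceq\Lambda I$ and every $y\in[1.1,1.2]^p$, the iteration (3) started at $(0,0)$ satisfies*

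$$\|\beta^k-\beta^*\|+\|\beta^{k+1}-\beta^*\|\ge32^{-p}\qquad\text{for all }1\le k\le e^{p/1200}.$$

1. *The instance is benign by the usual standards.* The design is orthogonal, and each predictor lies in at most three groups. The proof shows that all groups are active, so $F$ is smooth near $\beta^*$ and the depth is zero. ADMM is covered with $\Lambda=3\rho$.

2. *Random data do not help.* The bound holds with probability one for any distribution on the box. With $\varepsilon=32^{-p}$, it shows that a problem with $O(\log(1/\varepsilon))$ variables needs $\varepsilon^{-c}$ steps before the error settles below order $\varepsilon$. We have not optimized the absolute constant $c>0$.

## 7 Discussion and Conclusions

The primal objective of the overlapping group lasso always grows quadratically. A splitting method, however, must also find a decomposition of the gradient over the groups, and it is this problem that sets the rate. The depth measures its difficulty exactly in the asymptotic regime. Theorem 3 shows that an asymptotic linear rate can coexist with a very long slow phase.

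Our results have limits. They concern fixed step sizes, and do not cover accelerated, adaptive or second-order methods. Theorem 2 needs a unique primal solution. Its lower bound holds on an open set of starting points, which need not contain a given default initialization.

## Appendix A: Proofs

We use the bound of Hoffman (1952) in the following form. For a fixed feasible system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the total violation at that point.

### A.1 Error Bounds

#### A.1.1 Auxiliary Lemmas

Expanding the loss about $\beta^*$ and using (2), we get for all $\beta$ and all $u\in\mathcal U$

$$F(\beta)-F^*=\tfrac12\|X(\beta-\beta^*)\|^2+\sum_g\big(\|B_g\beta\|-\langle u_g,B_g\beta\rangle\big).\tag{4}$$

For $u\in\mathcal C$ put

$$\gamma(u)=\sum_g\big(\|B_g\beta^*\|-\langle u_g,B_g\beta^*\rangle\big)=\langle\beta^*,s-B^Tu\rangle\ge0.$$

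The same expansion gives

$$\Gamma(u)=\tfrac12\|r\|^2+\gamma(u)\quad\text{if }B^Tu-s=X^Tr\text{ with }r\in\operatorname{range}X,\tag{5}$$

and $\Gamma(u)=\infty$ if there is no such $r$.

For $u\in\mathcal C$ and $g\in T$, the inequality $\|u_g\|\le1=\|\bar u_g\|$ reads

$$\langle\bar u_g,u_g-\bar u_g\rangle\le-\tfrac12\|u_g-\bar u_g\|^2.\tag{6}$$

Since $B_g\beta^*=\|B_g\beta^*\|\bar u_g$ by (2), it follows that

$$\gamma(u)\ge\tfrac12\sum_{g\in A_0}\|B_g\beta^*\|\,\|u_g-\bar u_g\|^2.\tag{7}$$

Let $j\ge1$. For each $g\in T\setminus A_j$, some element of $K_j$ points strictly into the ball of $g$. Adding and rescaling these elements, we fix

$$\zeta^j\in K_j\quad\text{with}\quad\langle\bar u_g,\zeta^j_g\rangle\le-1\text{ for all }g\in T\setminus A_j.\tag{8}$$

**Proof of Lemma 1.** Suppose that $K_j\ne W$. Then $A_{j-1}\ne T$. If $A_j=A_{j-1}$, then $\zeta^j$ vanishes on $A_j$. For small $t>0$, the point $\bar u+t\zeta^j$ would then lie in $\mathcal U$ and have blocks of norm less than one on $T\setminus A_j$. This contradicts the definition of $T$. Hence $A_j\supsetneq A_{j-1}$ whenever $K_j\neq W$, which gives the first claim.

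For the second claim, let $d\geq1$. Each $B_g^T$ is injective, so a nonzero element of $K_d$ has at least two nonzero blocks. Both lie outside $A_{d-1}$, and $|A_{d-1}|\ge d-1$. Thus $d+1\le M$. ∎

For $u\in\mathcal C$ define

$$R(u)=\|B^Tu-s\|+\sum_{g\in A_0}\|u_g-\bar u_g\|.$$

**Lemma 2.** *For $u\in\mathcal C$ and $1\le j\le d+1$,*

$$\operatorname{dist}(u-\bar u,K_j)\lesssim R(u)^{2^{1-j}}.$$

*Moreover, $\operatorname{dist}(u,\mathcal U)\lesssim R(u)^{2/q}$.*

*Proof.* Put $\delta=u-\bar u$. By (6), $\delta$ satisfies the inequalities that define $K_j$. Hoffman's bound gives

$$\operatorname{dist}(\delta,K_j)\lesssim\|B^T\delta\|+\sum_{g\in A_{j-1}}\|\delta_g\|.$$

This is the claim for $j=1$. For $g\in A_j$, the functional $\delta'\mapsto\langle\bar u_g,\delta'_g\rangle$ vanishes on $K_j$. So (6) gives $\|\delta_g\|^2\le2\operatorname{dist}(\delta,K_j)$. Since $R$ is bounded on $\mathcal C$, the first claim follows by induction.

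Now $K_{d+1}=W$. Let $\delta'$ be the projection of $\delta$ on $W$, and put $e=\|\delta-\delta'\|\lesssim R(u)^{2/q}$. Choose $\kappa>0$ with $\|\bar u_g\|\le1-\kappa$ for $g\notin T$. The point $\bar u+\delta'$ agrees with $\bar u$ on $T$, and its other blocks have norm at most $1+e$. By convexity,

$$\bar u+\frac{\kappa}{\kappa+e}\,\delta'\in\mathcal U.$$

This point is within $e+e\|\delta'\|/\kappa\lesssim e$ of $u$. ∎

The next lemma corrects a direction of $K_d$, at second order, into a nearly optimal dual point.

**Lemma 3.** *Let $d\ge1$. For every $\delta\in K_d$ of sufficiently small norm, with $t=\operatorname{dist}(\delta,W)$, there is $v\in\mathcal C$ such that*

$$\|v-\bar u-\delta\|\lesssim t^2,\qquad\Gamma(v)\lesssim t^q.$$

*Proof.* We first claim that there is $\zeta^0$ with $B^T\zeta^0\in\operatorname{range}X^T$ and

$$\langle\bar u_g,\zeta_g^0\rangle=0\ \text{ on }A_0,\qquad\langle\bar u_g,\zeta^0_g\rangle\le-1\ \text{ on }T\setminus A_0.$$

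If not, Farkas' lemma gives $\xi\in\ker X$ and numbers $(\nu_g)_{g\in T}$ such that $B_g\xi=\nu_g\bar u_g$ on $T$ and $B_g\xi=0$ off $T$. Moreover, on $T\setminus A_0$ the $\nu_g$ are nonnegative and not all zero. By (4) with $u=\bar u$, the point $\beta^*+\tau\xi$ is then a minimizer for small $\tau>0$. It has $B_g(\beta^*+\tau\xi)\neq0$ for some $g\notin A_0$, a contradiction.

Let $L=1+\sum_{j=0}^{d-1}\|\zeta^j\|$. Define $t_d=t$ and $t_{j-1}=L^2t_j^2$. For small $\|\delta\|$ we have $t_0\le t_1\le\dots\le t_d$, and $t_0\asymp t^{2^d}$. Put

$$h=\delta+\sum_{j=0}^{d-1}t_j\zeta^j,\qquad v=\frac{\bar u+h}{1+L^2t_0^2}.$$

We check that $v\in\mathcal C$. For $g\notin T$, we have $\|\bar u_g+h_g\|\le1$ when $\|\delta\|$ is small.

For $g\in T$, let $j$ be the least index in $\{0,\dots,d-1\}$ with $g\in A_j$, and let $j=d$ if there is none. Then $\zeta^i_g=0$ for $i>j$. Also $\delta_g=0$ if $j<d$. In all cases $\|\delta_g\|\le t$, because elements of $W$ vanish on $T$. Hence $\|h_g\|\le Lt_j$.

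- If $j\ge1$, then $g\notin A_{j-1}$. Every term of $h_g$ has nonpositive inner product with $\bar u_g$, and the term with $\zeta^{j-1}$ contributes at most $-t_{j-1}$. So
$$\|\bar u_g+h_g\|^2\le1-2t_{j-1}+L^2t_j^2\le1.$$
- If $j=0$, then $h_g=t_0\zeta^0_g$ is orthogonal to $\bar u_g$. So $\|\bar u_g+h_g\|^2\le1+L^2t_0^2$.

Thus $v\in\mathcal C$, and $\|v-\bar u-\delta\|\lesssim t_{d-1}+t_0^2\lesssim t^2$. Finally,

$$B^Tv=\frac{s+t_0B^T\zeta^0}{1+L^2t_0^2},\qquad\langle v_g,\bar u_g\rangle=\frac1{1+L^2t_0^2}\quad(g\in A_0).$$

So $B^Tv-s$ lies in $\operatorname{range}X^T$ and has norm $\lesssim t_0$, while $\gamma(v)\lesssim t_0^2$. By (5), $\Gamma(v)\lesssim t_0^2\lesssim t^q$. ∎

#### A.1.2 Proof of Theorem 1

By (5) and (7), $R(u)^2\lesssim\Gamma(u)$. The first claim now follows from Lemma 2.

If $d\ge1$, fix $\delta\in K_d\setminus W$ and apply Lemma 3 to $t\delta$. The resulting $v$ satisfies $v=\bar u+t\delta+O(t^2)$ and $\Gamma(v)\lesssim t^q$. Since $\bar u\in\mathcal U\subseteq\bar u+W$, both $\|v-\bar u\|$ and $\operatorname{dist}(v,\mathcal U)$ are of order $t$. The first claim gives $t^q\lesssim\Gamma(v)$. ∎

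#### A.1.3 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $N_g=\mathbb R_+\bar u_g$ for $g\in T$, and $N_g=\{0\}$ otherwise. For $z\ne0$, the quantity $\|z\|-\langle\bar u_g,z\rangle$ equals

$$\frac{\big\|z-\|z\|\bar u_g\big\|^2}{2\|z\|}$$

if $g\in T$, and is at least $(1-\|\bar u_g\|)\|z\|$ otherwise. On a bounded set it is therefore at least a constant times $\operatorname{dist}(z,N_g)^2$. By (4), $\mathcal S$ is the polyhedron

$$\{\beta:X\beta=X\beta^*,\ B_g\beta\in N_g\text{ for all }g\}.$$

The claim follows from (4) and Hoffman's bound. ∎

**Proof of Proposition 2.** (a) For disjoint groups $B^T$ is injective, so $K_1=W=\{0\}$.

Otherwise, since the groups are distinct, there are $g\ne g'$, an index $j\in g\cap g'$, and an index $i\in g\setminus\{j\}$. Choose $y$ with $X^Ty=(\sum_{h\ni i}\lambda_h)e_i$. Put $\bar u_h=e_i$ for $h\ni i$, and $\bar u_h=0$ otherwise. Then $B^T\bar u=X^Ty$, so $\beta^*=0$. Coordinate $i$ forces $u_h=e_i$ for every $u\in\mathcal U$ and $h\ni i$. Hence $T=\{h:i\in h\}$. The vector with blocks $\delta_g=e_j/\lambda_g$ and $\delta_{g'}=-e_j/\lambda_{g'}$, and zero elsewhere, lies in $K_1\setminus W$.

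(b) The choice $\bar u_j=(1,0)$ for all $j$ gives $B^T\bar u=y$, so $\beta^*=0$. Reading the equations $B^Tu=y$ from left to right shows that $\mathcal U=\{\bar u\}$. Thus all groups are tight.

The kernel of $B^T$ consists of the vectors with $\delta_j=(-c_{j-1},c_j)$, where $c_0=c_M=0$. By induction, $K_j$ is given by $c\ge0$ and $c_1=\dots=c_{j-1}=0$, and $A_j$ consists of the first $j$ groups. Therefore $K_j\ne W$ exactly when $j\le M-1$.

(c) Put $\bar u_{(1,j)}=(1,1)/\sqrt2$ for $1\le j<N$, set all other blocks to zero, and let $y=B^T\bar u$. Then $\beta^*=0$. Writing $h$ and $v$ for the horizontal and vertical components, we have for $j<N$

$$(B^Tu)_{(1,j)}=u^h_{(1,j-1)}-u^h_{(1,j)}-u^v_{(1,j)},\qquad u^h_{(1,0)}:=0.$$

Proceeding from left to right, every $u\in\mathcal U$ has $u^h_{(1,j)}+u^v_{(1,j)}=\sqrt2$, and hence $u_{(1,j)}=\bar u_{(1,j)}$. So $T=\{(1,j):j<N\}$.

On $T$, an element of $\ker B^T$ has the form $\delta_{(1,j)}=(c_j,\,c_{j-1}-c_j)$ with $c_0=0$. Every $(c_1,\dots,c_{N-1})$ occurs, as we see by circulating $c_j$ around the $j$th square of the top row. The inner product with $\bar u_{(1,j)}$ is $c_{j-1}/\sqrt2$. By induction, $K_j$ is given by $c_1=\dots=c_{j-1}=0$ and $c_j,\dots,c_{N-2}\le0$, and $A_j$ consists of the first $j$ pixels. Therefore $K_j\ne W$ exactly when $j\le N-1$. ∎

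### A.2 Asymptotic Rates

#### A.2.1 Auxiliary Lemmas

We use the proximal point form of (3), due to He and Yuan (2012). Write $w^k=(\beta^k,u^k)$ and $b_k=\beta^k-\beta^*$. For a dual vector $v$, write $[v]=(\beta^*,v)$. Put

$$H=\begin{pmatrix}\rho P&-\rho B^T\\-\rho B&I\end{pmatrix}\succeq0,\qquad|w|^2=w^THw.$$

Then $|\cdot|$ is a seminorm, and $|(0,u)|=\|u\|$.

The optimality condition for the first step of (3) is

$$B^Tu^k-s=-X^TXb_{k+1}-P(b_{k+1}-b_k).\tag{9}$$

Together with the definition of $z^k$, this gives for $k\ge1$

$$H(w^{k-1}-w^k)=\rho\big(X^TXb_k+B^Tu^k-s,\ \ z^k-B\beta^k\big).\tag{10}$$

The second step of (3) says that $z^k$ is normal to $\mathcal C$ at $u^k$. Equivalently, $\langle u^k_g,z^k_g\rangle=\|z^k_g\|$ for every $g$. Define

$$V_k=|w^k-w^{k-1}|^2+\rho\|Xb_k\|^2+2\rho\gamma(u^k).$$

The following is a version of the standard descent inequality. We will apply it also at dual points that are not optimal.

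**Lemma 4.** *For every $v\in\mathcal C$ and $k\ge1$,*

$$|w^k-[v]|^2+V_k\le|w^{k-1}-[v]|^2+2\rho\Gamma(v).$$

*Proof.* We may assume that $B^Tv-s=X^Tr$ with $r\in\operatorname{range}X$. Expanding the square gives

$$|w^{k-1}-[v]|^2-|w^k-[v]|^2=|w^k-w^{k-1}|^2+2\langle H(w^{k-1}-w^k),w^k-[v]\rangle.$$

By (10), the last inner product is $\rho$ times

$$\|Xb_k\|^2+\langle r,Xb_k\rangle+\langle z^k,u^k-v\rangle+\gamma(u^k)-\gamma(v).$$

The third term is nonnegative, and $\langle r,Xb_k\rangle\ge-\frac12\|r\|^2-\frac12\|Xb_k\|^2$. By (5), the whole expression is at least $\frac12\|Xb_k\|^2+\gamma(u^k)-\Gamma(v)$. ∎

**Lemma 5.** *For $k\geq1$ we have $R(u^k)^2\lesssim V_k$. Under Assumption 1, there is $c_0>0$ such that $E_k^2\lesssim V_k$ whenever $V_k\le c_0$. The constants do not depend on the starting point.*

*Proof.* The first claim follows from (7) and (10). By (10) we also have $\|z^k-B\beta^k\|^2\lesssim V_k$. It remains to bound $b_k$.

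Suppose that the bound fails. Then there is a sequence of iterates $(b,u,z,V)$, possibly from different runs, along which $V\to0$ and $V/\|b\|^2\to0$. Pass to a subsequence on which $b/\|b\|\to\xi$ and $u\to u^\infty$. Then $\|\xi\|=1$ and $X\xi=0$. By the first claim, $u^\infty\in\mathcal U$.

For $g\notin A_0$ we have $z_g/\|b\|\to B_g\xi$. Hence $\langle u^\infty_g,B_g\xi\rangle=\|B_g\xi\|$.

For $g\in A_0$ we have $z_g=\|z_g\|u_g$. The component of $z_g$ orthogonal to $\bar u_g$ therefore has norm at most

$$\|z_g\|\,\|u_g-\bar u_g\|\lesssim(1+\|b\|)\sqrt V=o(\|b\|).$$

Since $z_g=B_g\beta^*+B_gb+o(\|b\|)$, the vector $B_g\xi$ is parallel to $\bar u_g=u^\infty_g$.

By (4) with $u=u^\infty$, the point $\beta^*+\tau\xi$ is a minimizer for small $\tau>0$. This contradicts Assumption 1. ∎

#### A.2.2 Proof of Theorem 2

Let $\Delta_k=\min_{v\in\mathcal U}|w^k-[v]|$. Since $|(0,u)|=\|u\|$,

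$$\Delta_k\lesssim D_k\lesssim\Delta_k+\|b_k\|.\tag{11}$$

**Upper bounds.** Lemma 4 with $v\in\mathcal U$ gives

$$\Delta_k^2+V_k\le\Delta_{k-1}^2.\tag{12}$$

Hence $V_k\to0$. For large $k$, Lemmas 2 and 5 give $\Delta_k\lesssim D_k\lesssim V_k^{1/q}$. So for some $c>0$ that does not depend on the start,

$$\Delta_k^2+c\Delta_k^q\le\Delta_{k-1}^2.$$

If $q=2$, then $\Delta_k$ decays geometrically.

If $q>2$, then $\Delta_k^{2-q}$ increases by at least a positive constant at each step, as long as $\Delta_k>0$. This follows from the mean value theorem when $\Delta_k^2\ge\Delta_{k-1}^2/2$, and from $\Delta_{k-1}\le\Delta_0$ otherwise. Thus $\Delta_k=O(k^{-\alpha})$, since $\alpha=1/(q-2)$.

By (11), (12) and Lemma 5, for large $k$ we have $D_k\lesssim\Delta_{k-1}$ and $\sum_{j\ge k}E_j^2\lesssim\Delta_{k-1}^2$. This proves (a) and (b).

**The slow region.** Let $d\ge1$, so that $q\ge4$. For a small $\eta>0$, let $\mathcal O$ be the set of $w$ such that $|w-[\bar u]|<\eta$ and

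$$|w-[\bar u+\delta]|<t/8\quad\text{for some }\delta\in K_d,\text{ where }t=\operatorname{dist}(\delta,W).\tag{13}$$

We call $t$ a *scale* of $w$. The set $\mathcal O$ is open, and it is nonempty because the cone $K_d$ differs from $W$. In (13) we have $\|\delta\|\le\eta+\|\delta\|/8$, and so $0<t\le\|\delta\|\le2\eta$. The constants below do not depend on $\eta$.

*Claim.* Let $\eta$ be small enough, and suppose that $w^k\in\mathcal O$ has scale $t$. Then there is $l>k$ such that:

- $t^{2-q}\lesssim l-k$;
- $\Delta_i\ge2t/3$ for $k\le i\le l$;
- $w^l\in\mathcal O$, with a scale $t'\ge t/2$.

To prove the claim, take $\delta$ as in (13). Lemma 3 gives $v\in\mathcal C$ with $\|v-\bar u-\delta\|\le t/24$ and $2\rho\Gamma(v)\le C_1t^q$. Then $|w^k-[v]|\le t/6$. Put

$$J=\lfloor t^{2-q}/(36C_1)\rfloor,$$

which is large when $\eta$ is small. Summing Lemma 4, we get for $k\le i\le k+J$

$$|w^i-[v]|^2+\sum_{k<j\le i}V_j\le t^2/18.\tag{14}$$

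Consequently $|w^i-[\bar u+\delta]|\le t/4+t/24<t/3$. Since $\mathcal U\subseteq\bar u+W$, this gives $\Delta_i\ge2t/3$.

By (14), some $l$ with $k+J/2<l\le k+J$ has $V_l\lesssim t^2/J\lesssim t^q$. Lemma 5 gives

$$\|b_l\|+R(u^l)\lesssim t^{q/2}=t^{2^d}.$$

By Lemma 2 with $j=d$, there is $\delta'\in K_d$ with $\|u^l-\bar u-\delta'\|\lesssim t^2$. For small $\eta$ we conclude that

$$|w^l-[\bar u+\delta']|<t/16.$$

Then $\|\delta'-\delta\|<t/3+t/16<t/2$, so $t'=\operatorname{dist}(\delta',W)\ge t/2$. Hence $w^l$ satisfies (13) with $\delta'$. Finally, Lemma 4 with $v=\bar u$ gives $|w^l-[\bar u]|<\eta$. This proves the claim.

**Lower bounds.** Start from any $w^0\in\mathcal O$ and apply the claim repeatedly. We obtain times $0=k_0<k_1<\cdots$ and scales $t_0,t_1,\dots$. If $k_i\le k\le k_{i+1}$ with $i\ge1$, then

$$\Delta_k\ge2t_i/3\ge t_{i-1}/3,\qquad t_{i-1}^{2-q}\lesssim k_i-k_{i-1}\le k.$$

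Therefore, using (11) and Lemma 2,

$$k^{-\alpha}\lesssim\Delta_k\lesssim D_k\lesssim\|b_k\|+R(u^k)^{2/q}.\tag{15}$$

This contains the bound on $D_k$.

Put $e_k=\|b_k\|+\|b_{k+1}\|$. By (b), both $e_k$ and $E_k$ tend to zero. By (9), $\|B^Tu^k-s\|\lesssim e_k$. We now bound $R(u^k)$ in three ways, for large $k$.

- For $g\in A_0$ we have $u^k_g=z^k_g/\|z^k_g\|$, so $\|u^k_g-\bar u_g\|\lesssim E_k$. Hence $R(u^k)\lesssim E_k+E_{k+1}$.
- We have $\gamma(u^k)=\langle\beta^*,s-B^Tu^k\rangle\lesssim e_k$. By (7), $R(u^k)\lesssim e_k^{1/2}$.
- If $B\beta^*=0$, then $A_0$ is empty and $R(u^k)\lesssim e_k$.

Substituting each of these in (15), and using $q\alpha=1+2\alpha$, gives the remaining bounds of (c). ∎

### A.3 Finite Time Bounds

#### Proof of Theorem 3

We construct a dual point $v$ with an exponentially small gap that is closer to the origin than to the dual solution. Lemma 4 then keeps the iterates away from that solution.

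**The solution.** Clipping each coordinate to $[0,y_i]$ does not increase $F$, so $0\le\beta^*_i\le y_i$. Write $\bar u_{j,i}$ for the entry of the block of $g_j$ at coordinate $i$. Then

$$\beta^*_i+\sum_{j:\,i\in g_j}\bar u_{j,i}=y_i\ge1.1.$$

In particular $\beta^*_1\ge0.1$.

Suppose that $\beta^*_{i-1}>0$. Apart from $g_i$, at most two groups contain $i$, and each of them contains $i-1$. For these groups, (2) gives $\bar u_{j,i}\le\beta^*_i/\beta^*_{i-1}$. Hence

$$0.1\le\beta_i^*\,(1+2/\beta^*_{i-1})\le3.2\,\beta^*_i/\beta^*_{i-1}.$$

By induction, $\beta^*_i\ge32^{-p}$ for all $i$. So all groups are active, $\mathcal U=\{\bar u\}$, the entries of $\bar u$ are nonnegative, and $\|\bar u\|^2=p$.

**A nearly optimal dual point.** Put $a=By/3$, so that $\|a_j\|\le1.2/\sqrt3<0.7$. Define

$$\phi_j(\beta)=\|\beta_{g_j}\|-\langle a_j,\beta_{g_j}\rangle.$$

Then $0.3\|\beta_{g_j}\|\le\phi_j(\beta)\le1.7\|\beta_{g_j}\|$. Every coordinate $i\ge3$ lies in exactly three groups, so

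$$y'=y-B^Ta=(2y_1/3,\ y_2/3,\ 0,\dots,0),\qquad\|y'\|\le1.$$

For $3\le m\le p$, consider

$$\begin{aligned}F_m(\beta)&=\tfrac12\|y-\beta\|^2+\sum_{j\le m}\|\beta_{g_j}\|+\sum_{j>m}\langle a_j,\beta_{g_j}\rangle\\&=\tfrac12\|y\|^2+\tfrac12\|\beta\|^2-\langle y',\beta\rangle+\sum_{j\le m}\phi_j(\beta).\end{aligned}$$

Let $\beta'$ be its minimizer, and put $S_l=\sum_{l\le j\le m}\phi_j(\beta')$. Comparison with $\beta=0$ gives $\|\beta'\|\le2$ and $S_1\le1/2$. Since $F_p=F$, we also have $\|\beta^*\|\le2$.

For $3\le l\le m$, let $\beta^{(l)}$ be $\beta'$ with the coordinates $l,\dots,p$ set to zero. This truncation does not increase the norm, and it leaves $\langle y',\cdot\rangle$ unchanged. It leaves $\phi_j$ unchanged for $j\le l-3$, and makes $\phi_j$ vanish for $j\ge l$. For $j=l-2$ and $j=l-1$ we have $\phi_j(\beta^{(l)})\le6\phi_j(\beta')$. Therefore

$$0\le F_m(\beta^{(l)})-F_m(\beta')\le5(S_{l-2}-S_l)-S_l.$$

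It follows that $S_l\le\frac56S_{l-2}$. Since $F(\beta^{(m)})=F_m(\beta^{(m)})$, the same display gives

$$F^*-F_m(\beta')\le5S_{m-2}\le4\,(5/6)^{m/2}.$$

The optimality condition for $\beta'$ gives $v\in\mathcal C$ with $B^Tv=y-\beta'$, where $\langle v_j,\beta'_{g_j}\rangle=\|\beta'_{g_j}\|$ for $j\le m$ and $v_j=a_j$ for $j>m$. Then $\beta'$ minimizes $\frac12\|y-\beta\|^2+\langle v,B\beta\rangle$, with value $F_m(\beta')$. Hence

$$\Gamma(v)\le4\,(5/6)^{m/2}.\tag{16}$$

**The position of $v$.** Take $m=\lfloor p/100\rfloor$. Both $\bar u$ and $a$ have nonnegative entries, and $B^T\bar u=y-\beta^*$. So

$$\langle\bar u,v\rangle\le m+\langle\bar u,a\rangle=m+\tfrac13\langle y-\beta^*,y\rangle\le0.49\,p.$$

Thus $\|\bar u-v\|^2-\|v\|^2=p-2\langle\bar u,v\rangle\ge p/50$. Since $\|\bar u-v\|+\|v\|\le3\sqrt p$, we obtain

$$\|\bar u-v\|-\|v\|\ge\sqrt p/150.\tag{17}$$

**The iterates.** Below, $C$ and $C'$ depend only on $\rho$ and $\Lambda$. Let $1\le k\le e^{p/1200}$. Since $\log(6/5)>1/6$, inequality (16) gives $k\Gamma(v)\le5$. Note that $|(\beta,0)|\le\sqrt{\rho\Lambda}\,\|\beta\|$ for every $\beta$. Summing Lemma 4 from $w^0=0$, we get

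$$|w^k-[v]|\le\big|[v]\big|+\sqrt{10\rho}\le\|v\|+C.$$

If $\|b_k\|>1$ there is nothing to prove. Otherwise $\|u^k-v\|\le\|v\|+C'$. By (17), for large $p$,

$$\|u^k-\bar u\|\ge\sqrt p/300.$$

Finally, (7) and (9) give

$$\tfrac12\,32^{-p}\,\frac{p}{300^2}\le\gamma(u^k)\le\|\beta^*\|\,\|B^Tu^k-s\|\le2(1+\Lambda)\big(\|b_k\|+\|b_{k+1}\|\big).$$

For $p$ large in terms of $\rho$ and $\Lambda$, this is the stated bound. ∎

## References

Bolte, J., Nguyen, T. P., Peypouquet, J. and Suter, B. W. (2017). From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.* 165.

Borwein, J. M., Li, G. and Tam, M. K. (2017). Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.* 27.

Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83.

Boyd, S., Parikh, N., Chu, E., Peleato, B. and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3.

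Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.

Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158.

Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer.

Deng, W. and Yin, W. (2016). On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.* 66.

Drusvyatskiy, D. and Lewis, A. S. (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139.

Fadili, J., Nghia, T. T. A. and Tran, T. T. T. (2023). Sharp, strong and unique minimizers for low complexity robust recovery. *Inf. Inference* 12.

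Han, D., Sun, D. and Zhang, L. (2018). Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.* 43.

He, B. and Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Hong, M. and Luo, Z.-Q. (2017). On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162.

Jenatton, R., Audibert, J.-Y. and Bach, F. (2011). Structured variable selection with sparsity-inducing norms. *J. Mach. Learn. Res.* 12.

Liang, J., Fadili, J. and Peyré, G. (2018). Local linear convergence analysis of primal-dual splitting methods. *Optimization* 67.

Ochiai, H., Sekiguchi, Y. and Waki, H. (2024). Exact convergence rates of alternating projections for nontransversal intersections. *Japan J. Indust. Appl. Math.* 41.

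Qin, Z. and Goldfarb, D. (2012). Structured sparsity via alternating direction methods. *J. Mach. Learn. Res.* 13.

Rudin, L. I., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D* 60.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10.

Tseng, P. (2010). Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.* 125.

Wang, T. and Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems. *Optimization* 31.

Yang, W. H. and Han, D. (2016). Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. *SIAM J. Numer. Anal.* 54.

Yu, P., Li, G. and Pong, T. K. (2022). Kurdyka–Łojasiewicz exponent via inf-projection. *Found. Comput. Math.* 22.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. Ser. B* 68.

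Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.* 37.

Zhou, Z. and So, A. M.-C. (2017). A unified approach to error bounds for structured convex optimization problems. *Math. Program.* 165.
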